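\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\calI}{\mathcal{I}}

\begin{document}

\begin{center}
\LARGE Confidence intervals for a common normal mean that are never longer than any Student interval: an exact construction and the critical sample size\\[0.5cm]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Each of $k$ independent normal samples with a common mean and unknown variances provides a Student interval of level $1-\alpha$. We ask whether the samples can be combined into one confidence interval of the same level which, for every data set, is at most as long as the shortest of these intervals. We construct an interval that is always strictly shorter and has coverage exactly $1-\alpha$. It requires that the smallest sample size $n$ is at least $21$ at the $95\%$ level, or at least an absolute constant times $\log(2/\alpha)$ at a general level. Its expected length is at most $1+O(1/n)$ times the length for known variances, uniformly in $k$ and the variances. For fixed $k$, equal sample sizes and coverage at least $1-\alpha$, we also determine when such a combination is possible at all: the critical sample size is $\sqrt{2L}-\frac14\log_2L+O(1)$, where $L=\log_2(1/\alpha)$. If the variances are known to be ordered, a sample size depending only on $k$ suffices for all levels.
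\end{abstract}

\textit{Keywords:} Common mean; Conditional inference; Exact confidence interval; Graybill--Deal estimator; Meta-analysis; Order constraint; Student interval

\section{Introduction}

We investigate interval estimation of a mean which is shared by several samples of unknown and possibly very different precision. Such data arise when laboratories or instruments measure the same quantity, and in fixed-effect meta-analysis. The reason for combining the samples is that the result should be better than what any one of them gives. For point estimation this is a classical theorem of \citet{GD} and \citet{NH}: if there are at least eleven observations in each normal sample, then the mean weighted by the estimated precisions has a smaller variance than every sample mean.

For confidence intervals the situation is less satisfactory. Intervals around the weighted mean which use an estimated standard error are short, but their level is approximate. This applies to the proposals of \citet{Cochran} and \citet{Meier}, and to the jackknife intervals of \citet{SC}, whose study of common mean estimators under ordered variances is our starting point. The known exact intervals, reviewed in Section~\ref{sec:review}, can be longer than the Student interval of a single sample. \citet{BC} showed that the Student interval of one sample, designated in advance, can be recentered so that its coverage increases. But usually one does not know which sample to designate.

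We therefore ask for a confidence interval which is, \emph{for every data set}, at most as long as the \emph{shortest} of the $k$ Student intervals. This is a strong requirement. The shortest interval is often short because its variance has been underestimated, and the number of samples in which this can happen is not limited. We obtain three results.

Firstly, we construct an interval around the weighted mean which has exact coverage and is always strictly shorter than each Student interval (Theorem~\ref{ThExact}). It needs $n\ge21$ observations per sample at the $95\%$ level and $n\ge C_0\log(2/\alpha)$ in general, whatever the number of samples. Its expected length exceeds the length for known variances by a factor of at most $1+C_\alpha/n$. For a fixed number of non-normal populations with finite variances it remains asymptotically valid.

Secondly, the dependence on the level cannot be removed. For a fixed number of samples of equal size $n$, an interval with coverage at least $1-\alpha$ and the required length exists above, and does not exist below, a critical size
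\[
 n=\sqrt{2L}-\tfrac14\log_2L+O(1),\qquad L=\log_2(1/\alpha),
\]
see Theorem~\ref{ThCritical}. The negative part covers all procedures, including randomized ones.

Thirdly, this obstruction disappears under ordered variances. For a fixed number of samples of equal size, one sample size then works for all levels (Theorem~\ref{ThOrdered}).

The rest of the article is arranged as follows. Section~\ref{sec:quantiles} proves an inequality for quantiles of weighted sums, on which the exact interval rests. Section~\ref{sec:review} introduces the model and reviews earlier intervals. Section~\ref{sec:main} contains the three main theorems. Tail estimates and the longer proofs are given in the appendix.

\section{Quantiles of weighted sums of Student-type variables}
\label{sec:quantiles}

Throughout, $Z$ is standard normal with density $\varphi$ and survival function $\ol\Phi$, and $z$ is defined by $2\ol\Phi(z)=\alpha$. Let $\chi_\nu$ be the square root of a chi-square variable with $\nu$ degrees of freedom, independent of $Z$, and put $T^{(\nu)}=Z/\chi_\nu$. Thus $\sqrt\nu\,T^{(\nu)}$ has Student's distribution. The letters $c,C$ denote positive constants which may change from line to line. They are absolute unless stated otherwise.

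Fix $k\ge2$ and sample sizes $n_1,\dots,n_k$. Write
\[
 n=\min_in_i,\qquad \nu_i=n_i-1,\qquad m_i=n_i-5,
\]
and define $\tau_i$ by $P(|T^{(\nu_i)}|>\tau_i)=\alpha$, so that $\sqrt{\nu_i}\,\tau_i$ is the two-sided Student quantile.

\medskip\noindent
\textbf{Assumption (N):} Either (a) $\alpha=0.05$ and $n\ge21$, or (b) $0<\alpha<1$ and $n\ge C_0\log(2/\alpha)$.

\medskip\noindent
Here $C_0$ is a sufficiently large absolute constant. In particular, $n\ge21$ in both cases.

\subsection{A normal scale mixture}

Let $T_1,\dots,T_k$ be independent with $T_i\stackrel d=T^{(\nu_i)}$, and put
\begin{equation}\label{DefXi}
 \xi_i=\sqrt{m_i}\;T_i\sqrt{1+T_i^2}.
\end{equation}
For $a\in(0,\infty)^k$ we denote by $q(a)$ the $(1-\alpha)$-quantile of $|\sum_i\sqrt{a_i}\,\xi_i|$.

\begin{lemma}\label{LemMix}
Let $\nu=\nu_i\ge20$. Then $\xi_i\stackrel d=Z\sqrt{\Lambda_i}$ for a positive variable $\Lambda_i$ independent of $Z$, and
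\[
 E\Lambda_i=\frac{\nu-1}{\nu-2},\quad E(\Lambda_i-1)^2\le\frac C\nu,\quad E\Lambda_i^{-3}\le C,\quad P(|\Lambda_i-1|>0.1)\le Ce^{-c\nu}.
\]
\end{lemma}

\begin{proof}
Realize $T_i$ as $Z/\chi_\nu$. It is independent of $R=Z^2+\chi_\nu^2\stackrel d=\chi^2_{\nu+1}$, and $\xi_i/\sqrt R=\sqrt{m_i}\,Z/\chi_\nu^2$. By the duplication formula we obtain, for $s$ near zero,
\[
 \frac{E|\xi_i|^{-2s}}{E|Z|^{-2s}}=\frac{E\chi_\nu^{4s}}{m_i^s\,ER^s}
 =\Big(\frac8{m_i}\Big)^s\,\frac{\Gamma(\frac\nu4+s)}{\Gamma(\frac\nu4)}\cdot
 \frac{\Gamma(\frac{\nu+2}4+s)\,\Gamma(\frac{\nu+1}2)}{\Gamma(\frac{\nu+2}4)\,\Gamma(\frac{\nu+1}2+s)} .
\]
Since $\xi_i$ is symmetric, we may take $\Lambda_i=m_i/(8GB)$ with independent $G\sim\mathrm{Gamma}(\frac\nu4)$ and $B\sim\mathrm{Beta}(\frac{\nu+2}4,\frac\nu4)$. This gives the stated mean, the bound for $E\Lambda_i^{-3}$ and
\[
 E\Lambda_i^2=\frac{(\nu-1)(\nu-3)(\nu-4)}{(\nu-2)(\nu-6)(\nu-8)}=1+O(1/\nu).
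\]
The last assertion follows from Chernoff's bound for gamma variables, which shows that $4G/\nu$ and $2B$ concentrate at $1$ at an exponential rate.
\end{proof}

In the sequel $Z,\Lambda_1,\dots,\Lambda_k$ are independent, so that
\begin{equation}\label{Mixture}
 \sum_i\sqrt{a_i}\,\xi_i\stackrel d=Z\Big(\sum_ia_i\Lambda_i\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{LemQ}
Suppose that (N) holds. The function $q$ is positive, continuous and nondecreasing in each argument, and $q(y^2a)=y\,q(a)$ for $y>0$. If $\sum_ia_i=1$, then
\begin{equation}\label{QBounds}
 q(a)^2<4(n-5)\qquad\text{and}\qquad|q(a)-z|\le C_\alpha/n,
\end{equation}
where $C_\alpha$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Positivity, monotonicity and homogeneity are clear from (\ref{Mixture}), and they imply continuity. Put $\ol\Lambda=\sum_ia_i\Lambda_i$. Chebyshev's inequality gives $q(a)^2\le19/(18\alpha)$, which proves the first bound in case (a). In case (b), convexity and Lemma~\ref{LemMix} yield
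\[
 P(Z^2\ol\Lambda>n-5)\le P(2Z^2>n-5)+2\max_iE(\Lambda_i-1.1)_+\le Ce^{-cn}<\alpha .
\]
The first two derivatives of $F_x(v)=P(Z^2v>x^2)$ are bounded on $v\ge1/2$, uniformly in $x$, and $0\le F_x\le1$. Hence $|F_x(v)-F_x(1)-F_x'(1)(v-1)|\le C(v-1)^2$ for all $v>0$. It follows that $\sup_x|EF_x(\ol\Lambda)-2\ol\Phi(x)|\le C/n$. This proves the second bound for large $n$, and the Chebyshev bound covers the remaining $n$.
\end{proof}

\subsection{The effect of additional summands}

The $(1-\alpha)$-quantile $\gamma_i$ of $|\xi_i|$ is given by $\gamma_i^2=m_i\tau_i^2(1+\tau_i^2)$. The next result bounds the increase of the quantile caused by the other summands. The bound becomes an equality as their weights tend to zero. This is essential for our purpose, and a normal approximation such as (\ref{QBounds}) cannot provide it.

\begin{theorem}\label{ThQuantile}
Suppose that (N) holds. Then, for each $i$, we have $\tau_i^2\le1/3$ and
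\[
 q(a)^2<a_i\gamma_i^2\Big(1+2u+\frac23u^2\Big),\qquad\text{where}\quad u=\frac{\sum_{j\ne i}a_j}{(1+\tau_i^2)\,a_i}.
\]
\end{theorem}

\begin{proof}
We drop the index $i$ and let $\ol\Lambda=\sum_{j\ne i}a_j\Lambda_j/\sum_{j\ne i}a_j$. By (\ref{Mixture}) we have to show that
\[
 p:=P\Big(Z^2\big[\Lambda+(1+\tau^2)u\ol\Lambda\,\big]>\gamma^2\big(1+2u+\tfrac23u^2\big)\Big)<\alpha .
\]

\emph{Case (a).} The Student quantile $t=\sqrt\nu\,\tau$ decreases in $\nu$. Its values for $\nu=20,22,32,\infty$ are $2.0860$, $2.0739$, $2.0369$ and $1.9600$. Thus $\tau^2<1/3$. Moreover, $t^2\ge4.30$ for $20\le\nu\le22$, $t^2\ge4.14$ for $23\le\nu\le32$, and $t^2\ge3.84$ for $\nu\ge33$. In each of the three ranges this gives
\begin{equation}\label{Table}
 m\tau^2=\frac{\nu-4}\nu\,t^2\ge3.37,\qquad \frac{\nu\tau^2}{1+2\tau^2}=\Big(\frac1{t^2}+\frac2\nu\Big)^{-1}\ge3 .
\end{equation}
The derivative of $\log(x\sqrt{1+x^2})$ with respect to $\log x$ is $(1+2x^2)/(1+x^2)$. By (\ref{Elasticity}) and (\ref{Table}), the derivative of $-\log P(|\xi|>v)$ with respect to $\log v$ is therefore at least $3$ for $v\ge\gamma$. Hence $P(|\xi|>\gamma(1+y))\le\alpha(1+y)^{-3}$ for $y\ge0$. Further,
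\[
 \frac d{dv}P(Z^2v>x^2)=xv^{-3/2}\varphi(x/\sqrt v)\le\frac{3\sqrt3\,\varphi(\sqrt3)}{x^2}<\frac{0.4626}{x^2}.
\]
Define $y>0$ by $(1+y)^2=1+2u+\frac23u^2$. Since $E\ol\Lambda\le19/18$, the last two estimates and (\ref{Table}) show that
\begin{equation}\label{PBound}
 p\le\frac\alpha{(1+y)^3}+\frac{0.4626\,u\,E\ol\Lambda}{m\tau^2(1+y)^2}
 <\frac\alpha{(1+y)^2}\Big[\frac1{1+y}+2.9\,u\Big].
\end{equation}
We have $y\le u$ and $2(u-y)=y^2-\frac23u^2\le y^2/3$, so that $u\le y(1+y/6)$. Consequently,
\[
 (1+y)^2-\frac1{1+y}=y\Big(3+\frac{y^2}{1+y}\Big)\ge2.9\,y\Big(1+\frac y6\Big)\ge2.9\,u .
\]
Here the first inequality is equivalent to $31y^2-23y+6\ge0$, which holds for all $y$. Now (\ref{PBound}) gives $p<\alpha$.

\emph{Case (b).} Put $\ell=\log(2/\alpha)$. From $P(\sqrt\nu\,|T^{(\nu)}|>x)\le e^{-x^2/4}+P(\chi_\nu^2<\nu/2)$ we obtain $\nu\tau^2\le4\ell$, if $C_0$ is large. Then $\tau^2\le1/9$ and $\gamma^2\le5\ell$. Let $y=(1+\tau^2)u$, so that $2u\ge1.8y$, and put $\lambda=1.8y/(1+1.8y)$. With $F(v)=P(Z^2v>\gamma^2)$ we have $EF(\Lambda)=\alpha$ and
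\[
 p-\alpha\le E\big[F\big(\Lambda+\lambda(\ol\Lambda/1.8-\Lambda)\big)-F(\Lambda)\big].
\]
The event $\{|\Lambda-1|\le0.1,\ \ol\Lambda\le1.26\}$ has probability at least $1/2$ by Lemma~\ref{LemMix}. On this event the difference in brackets is at most
\[
 -0.2\,\lambda\min_{0.7\le v\le1.1}F'(v)\le-c\lambda\gamma e^{-\gamma^2}.
\]
Elsewhere it is at most $\lambda\gamma\Lambda^{-3/2}(\ol\Lambda/1.8-\Lambda)_+$, because $F'(v)\le\gamma v^{-3/2}$. By convexity and the Cauchy--Schwarz inequality,
\[
 E\Lambda^{-3/2}(\ol\Lambda/1.8-\Lambda)_+\le\max_{j\ne i}\big[E\Lambda^{-3}\,E\Lambda_j^2\;P(\Lambda_j>1.8\Lambda)\big]^{1/2}\le Ce^{-cn}.
\]
Hence $p-\alpha\le\lambda\gamma\,(Ce^{-cn}-ce^{-5\ell})$, which is negative for large $C_0$.
\end{proof}

\section{Review of interval estimation for a common mean}
\label{sec:review}

Let $X_{ij}\sim N(\mu,\sigma_i^2)$, $j=1,\dots,n_i$, $i=1,\dots,k$, be independent, where $n_i\ge2$ and all parameters are unknown. Put
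\[
 \ol X_i=\frac1{n_i}\sum_jX_{ij},\qquad S_i^2=\frac1{n_i}\sum_j(X_{ij}-\ol X_i)^2,\qquad T_i=\frac{\ol X_i-\mu}{S_i}.
\]
The $T_i$ are distributed as in Section~\ref{sec:quantiles}, and the $i$th Student interval is $\ol X_i\pm\tau_iS_i$. If the variances were known, one would use the interval of half-length $z\sigma_*$ around the optimally weighted mean, where
\[
 \sigma_*^{-2}=\sum_in_i/\sigma_i^2 .
\]

Most exact procedures combine the pivots $T_1,\dots,T_k$ by a rule fixed in advance. \citet{Fair} uses a linear combination. For equal sample sizes the half-length of his interval is $q_F/\sum_iS_i^{-1}$, where $q_F$ is the quantile of $|\sum_iT_i|$. If one sample is much more precise than the others, it is about $\sqrt k$ times as long as the Student interval of that sample. \citet{JK} combine the squares $T_i^2$, and \citet{YSS} combine $p$-values; their confidence sets can be empty. \citet{SXS} combine confidence distributions, and offer both an exact method and a different, asymptotically shortest one. For equal sample sizes $n>k$, the regression method of \citet{Hal} is exact and, for fixed $k$, asymptotically efficient. However, it depends on a matching of the observations across samples and gives up $k-1$ degrees of freedom, even if the additional samples are useless.

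The closest earlier result on guaranteed improvement which we know is that of \citet{BC}, mentioned above. Under ordered variances, \citet{Nair}, \citet{EP} and \citet{COS} improved the point estimator, and \citet{SC} supplied asymptotic intervals for such estimators without assuming normality. Recently, \citet{Tar} proved that the Behrens--Fisher interval is conservative. His theorem concerns linear combinations of means with fixed coefficients, whereas the weights in our problem have to be estimated.

We shall study the following property.

\begin{definition}
A possibly randomized interval is called \emph{dominating} at level $1-\alpha$, if it covers $\mu$ with probability at least $1-\alpha$ for all parameter values under consideration, and if its length is always at most $2\min_i\tau_iS_i$.
\end{definition}

\section{Exact intervals and critical sample sizes for the common mean}
\label{sec:main}

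\subsection{An exact dominating interval}

Put
\[
 w_i=\frac{m_i}{S_i^2},\qquad W=\sum_iw_i,\qquad\wh\mu=\frac1W\sum_iw_i\ol X_i .
\]
For equal sample sizes $\wh\mu$ is the Graybill--Deal estimator. For $\theta\in\R$ let
\[
 Q_i(\theta)=S_i^2+(\ol X_i-\theta)^2,\qquad a(\theta)=\Big(\frac{m_1}{Q_1(\theta)},\dots,\frac{m_k}{Q_k(\theta)}\Big).
\]
We propose the confidence set
\begin{equation}\label{DefI}
 \calI=\big\{\theta\in\R:\ W|\wh\mu-\theta|\le q(a(\theta))\big\}.
\end{equation}
Its critical value is computed conditionally on the statistics $Q_i(\theta)$, which are sufficient under the hypothesis $\mu=\theta$. This device goes back to \citet{Bart}; see \citet{Hin} for conditional inference on weighted means. It makes assertion (i) below immediate. The substance of the theorem is that, for the statistic chosen here, the other three assertions hold as well.

\begin{theorem}\label{ThExact}
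Let $k\ge2$ be arbitrary and suppose that (N) holds.
\begin{itemize}
\item[(i)] $P(\mu\in\calI)=1-\alpha$ for all $\mu,\sigma_1,\dots,\sigma_k$.
\item[(ii)] For every data set with $S_1,\dots,S_k>0$, the set $\calI$ is a compact interval $[\mu_-,\mu_+]$ with $\mu_-<\wh\mu<\mu_+$.
\item[(iii)] For every such data set, $\mu_+-\mu_-<2\min_i\tau_iS_i$.
\item[(iv)] $E(\mu_+-\mu_-)\le(1+C_\alpha/n)\,2z\sigma_*$, where $C_\alpha$ depends only on $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The vector $(X_{ij}-\mu)_j$ is spherically symmetric. Since $Q_i(\mu)$ is a function of its norm and $T_i$ a function of its direction, the two are independent. From $Q_i(\mu)=S_i^2(1+T_i^2)$ and (\ref{DefXi}) we obtain
\[
 W(\wh\mu-\mu)=\sum_i\frac{m_iT_i}{S_i}=\sum_i\sqrt{a_i(\mu)}\;\xi_i .
\]
Hence the conditional coverage probability given $a(\mu)$ is $1-\alpha$.

(ii) We have $a_i(\theta)\le w_i$. By Lemma~\ref{LemQ}, every $\theta\in\calI$ satisfies
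\begin{equation}\label{Outer}
 |\theta-\wh\mu|\le\frac{q(w)}W<2\sqrt{\frac{n-5}W}\le2\min_iS_i .
\end{equation}
Since $|Q_i'|/Q_i\le1/S_i$, the logarithmic derivative of $d\mapsto d^2Q_i(\wh\mu\pm d)$ is at least $2/d-1/S_i$, which is positive for $0<d<2\min_iS_i$. On this range the continuous function
\[
 d\mapsto q(a(\wh\mu\pm d))/d=q\big(a(\wh\mu\pm d)/d^2\big)
\]
is therefore strictly decreasing. It tends to infinity as $d\to0$ and, by (\ref{Outer}), falls below $W$ within the range. This proves (ii) and shows that equality holds in (\ref{DefI}) at $\mu_\pm$.

(iii) Fix $i$, write $\tau=\tau_i$, and assume that $\mu_+-\mu_-\ge2\tau S_i$. Put
\[
 x_\pm=\frac{\mu_\pm-\ol X_i}{S_i},\qquad r_\pm=\frac{1+\tau^2}{1+x_\pm^2},\qquad\text{so that}\quad a_i(\mu_\pm)=\frac{r_\pm w_i}{1+\tau^2}.
\]
We claim that $r_++r_-\le2$. Multiplying both $x_\pm$ by $2\tau/(x_+-x_-)\le1$ does not decrease $r_\pm$, so it suffices to consider $x_\pm=\delta\pm\tau$. Then
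\[
 \frac{r_++r_-}2=\frac{(1+\tau^2)(1+\tau^2+\delta^2)}{(1+\tau^2+\delta^2)^2-4\tau^2\delta^2}.
\]
The denominator exceeds the numerator by $\delta^2(1-3\tau^2+\delta^2)\ge0$, which proves the claim. As $r_\pm\le4/3$, the numbers $\ol r_\pm=\max(r_\pm,2/3)$ also have a sum of at most $2$.

Let $\omega=\sum_{j\ne i}w_j/w_i$. We increase the $i$th coordinate of $a(\mu_\pm)$ to $\ol r_\pm w_i/(1+\tau^2)$ and the others to $w_j$. Theorem~\ref{ThQuantile}, with $u=\omega/\ol r_\pm$, gives
\[
 q(a(\mu_\pm))^2<w_im_i\tau^2\Big(\ol r_\pm+2\omega+\frac{2\omega^2}{3\ol r_\pm}\Big)\le(w_i\tau S_i)^2\,(\ol r_\pm+2\omega+\omega^2).
\]
By concavity of the square root,
\[
 W(\mu_+-\mu_-)=q(a(\mu_+))+q(a(\mu_-))<2w_i\tau S_i(1+\omega)=2W\tau S_i ,
\]
contrary to our assumption.

(iv) By (\ref{Outer}) and (\ref{QBounds}), $\mu_+-\mu_-\le2(z+C_\alpha/n)W^{-1/2}$. The function $1/W$ is concave in $(S_1^2,\dots,S_k^2)$, and $ES_i^2=\nu_i\sigma_i^2/n_i$. Jensen's inequality yields
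\[
 EW^{-1/2}\le\Big(\sum_i\frac{m_i}{\nu_i}\,\frac{n_i}{\sigma_i^2}\Big)^{-1/2}\le\sqrt{\frac{n-1}{n-5}}\;\sigma_* .\qedhere
\]
\end{proof}

Assertions (ii) and (iii) do not involve the distribution of the data. The level is retained asymptotically when normality fails.

\begin{corollary}
Fix $k$ and $\alpha$. Let the samples be independent and i.i.d.\ from fixed distributions with mean $\mu$ and finite positive variances. Then, as $n\to\infty$,
\[
 \mu_\pm=\wh\mu\pm z\sigma_*(1+o_P(1))\qquad\text{and}\qquad P(\mu\in\calI)\to1-\alpha .
\]
\end{corollary}

\begin{proof}
We have $w_i\sigma_i^2/n_i\to1$ in probability. Hence $(\wh\mu-\mu)/\sigma_*$ differs by $o_P(1)$ from a linear combination of the variables $\sqrt{n_i}(\ol X_i-\mu)/\sigma_i$ whose coefficients form a deterministic unit vector. It is therefore asymptotically standard normal. By (\ref{Outer}) and (\ref{QBounds}), $\mu_\pm\to\mu$ and thus $a_i(\mu_\pm)/w_i\to1$ in probability. Now apply (\ref{QBounds}) to the equations $W|\wh\mu-\mu_\pm|=q(a(\mu_\pm))$.
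\end{proof}

\begin{remark}
To first order, $\calI$ thus agrees with the jackknife interval of \citet{SC} for the Graybill--Deal estimator, whenever the jackknife is consistent. The function $q$ involves no unknown parameter and can be evaluated from (\ref{Mixture}), and the proof of (ii) shows that $\mu_\pm$ can be found by bisection. The interval relies on the common mean assumption. It becomes short, rather than long, when the samples contradict each other grossly.
\end{remark}

\subsection{The critical sample size}

Let now $n_1=\dots=n_k=n$, and write $\nu=n-1$, $\tau=\tau_1$ and $t=\sqrt\nu\,\tau$. We ask when there is any dominating interval, exact or not.

\begin{theorem}\label{ThCritical}
Suppose that the variances are unrestricted. There are an absolute constant $C$ and constants $c_k,C_k>0$, depending only on $k\ge2$, such that the following assertions hold.
\begin{itemize}
\item[(i)] A dominating interval exists if $n\ge C_k$ and $t\le c_k\,n\,2^{n/2}$.
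\item[(ii)] No dominating interval exists if $t\ge C\,n\,2^{n/2}$.
\item[(iii)] Let $\alpha\le1/2$, $L=\log_2(1/\alpha)$ and $n_\alpha=\sqrt{2L}-\frac14\log_2L$. A dominating interval exists if $n\ge n_\alpha+C_k$, and none exists if $n\le n_\alpha-C$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{AppB}. The threshold has the following explanation. Suppose that $\sigma_2=s\sigma_1$ with large $s$. Using the second sample can reduce the error probability of the first Student interval by a fraction of order $\nu/s^2$. On the other hand, with probability about $2^{-\nu}\alpha$ the value of $S_2$ is so small that no interval of the permitted length contains both sample means. As long as $s$ is smaller than $\tau$, such data could also come from a model in which the second sample is the precise one, and the interval has to follow the wrong sample. Gain and loss balance at $\nu/\tau^2\asymp2^{-\nu}$.

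An order constraint excludes the competing model, and the threshold disappears.

\begin{theorem}\label{ThOrdered}
Suppose that the sample sizes are equal and that it is known that $\sigma_1\le\dots\le\sigma_k$.
\begin{itemize}
\item[(i)] If $n\ge C_k$, then a dominating interval exists for every $\alpha\in(0,1)$. For this it suffices to know that $\sigma_1=\min_i\sigma_i$.
\item[(ii)] If $n\le3$, then there is no dominating interval for any $\alpha\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) applies a fortiori to unrestricted variances. At the $95\%$ level the smallest sample size which admits a dominating interval thus lies between $4$ and $21$, for every $k$. We do not determine its value. Outside the range of Assumption (N), the intervals constructed for Theorems~\ref{ThCritical} and \ref{ThOrdered} are not claimed to be exact or efficient.
\end{remark}

\appendix

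\section{Miscellaneous results}

\begin{lemma}\label{LemTail}
Let $\nu\ge1$, $H(x)=P(|T^{(\nu)}|>x)$ and $\kappa_\nu=2^{-\nu/2}/\Gamma(\nu/2+1)$. Let $\chi'_{\nu+1}$ be a copy of $\chi_{\nu+1}$ which is independent of $\chi_\nu$. Then, for $x>0$ and $y\ge1$,
\begin{gather}
 \kappa_\nu x^\nu e^{-x^2/2}\le P(\chi_\nu<x)\le\kappa_\nu x^\nu,\qquad P(\chi_\nu<x\chi'_{\nu+1})\le(Cx)^\nu,\label{SmallBall}\\
 \frac{\nu x^2}{1+x^2}\le-\frac{xH'(x)}{H(x)}\le\nu,\label{Elasticity}\\
 y^{-\nu}\le H(yx)/H(x)\le y^{-\nu x^2/(1+x^2)},\label{Ratio}\\
 ce^{-\nu x^2}\le H(x)\le(C/x)^\nu.\label{HBounds}
\end{gather}
For each $x_0>0$ there is a constant $C'$ such that $H(x)\ge(C'x)^{-\nu}$ for all $x\ge x_0$ and all $\nu$.
\end{lemma}

\begin{proof}
The density of $\chi_\nu$ is $\nu\kappa_\nu x^{\nu-1}e^{-x^2/2}$, and $\kappa_\nu E\chi_{\nu+1}^\nu\le C^\nu$ by Stirling's formula. This gives (\ref{SmallBall}) and the upper bound in (\ref{HBounds}). The form of the density also shows that $P(\chi_\nu<x/y)\ge y^{-\nu}P(\chi_\nu<x)$. The lower bound in (\ref{Ratio}) and the upper bound in (\ref{Elasticity}) follow.

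The function $f=-H'$ is proportional to $(1+x^2)^{-(\nu+1)/2}$, and
\[
 -\frac d{dx}\,\frac{(1+x^2)f(x)}{\nu x}=\Big(1+\frac1{\nu x^2}\Big)f(x)\ge f(x).
\]
Integration yields the lower bound in (\ref{Elasticity}), and hence the upper bound in (\ref{Ratio}). Finally, $H(x)\ge P(|Z|>x\sqrt\nu)\,P(\chi_\nu^2\le\nu)\ge ce^{-\nu x^2}$. The last assertion follows from this bound at $x_0$ and from (\ref{Ratio}).
\end{proof}

\section{Proofs of Theorems~\ref{ThCritical} and \ref{ThOrdered}}
\label{AppB}

We write $X_i$ for $\ol X_i$ and $s_i=\sigma_i/\sqrt n$. Thus $X_i\sim N(\mu,s_i^2)$ and $S_i\stackrel d=s_i\chi_\nu$ are all independent. When a translation equivariant rule is evaluated, we take $\mu=0$ and write $Q_i=X_i^2+S_i^2$. Recall that $Q_i\stackrel d=s_i^2\chi_{\nu+1}^2$ is independent of $T_i=X_i/S_i$.

\subsection{Non-existence}

\emph{Reduction to two samples.} Suppose that a dominating interval exists. By sufficiency we may regard it as a randomized function of the $X_i$ and $S_i$. We use the averaging idea of the Hunt--Stein theorem.

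Given two samples, put $D=X_2-X_1$ and draw $U$ uniformly from $[-M,M]$. Apply the interval to the means $U$ and $U+D$, with $S_1,S_2$ unchanged, and to simulated values $X_j\sim N(U,M^2)$, $S_j\stackrel d=M\chi_\nu$, $j\ge3$. Then shift the result by $X_1-U$. This rule is translation equivariant. It misses $\mu=0$ if and only if the original interval misses $\mu'=U-X_1$.

The joint law of $\mu'$ and the artificial data is within $kE|X_1|/M$, in total variation, of the law under which $\mu'$ is uniform on $[-M,M]$ and the data follow the model with mean $\mu'$ and scales $(s_1,s_2,M,\dots,M)$. The error probability $e(s_1,s_2)$ of the new rule therefore satisfies
\begin{equation}\label{Reduced}
 e(s_1,s_2)\le\alpha+ks_1/M .
\end{equation}
Under the order constraint this holds for $s_1\le s_2\le M$.

By enlarging the interval we may assume that its half-length is $h=\tau\min(S_1,S_2)$. Put $\vartheta=s_1^2/(s_1^2+s_2^2)$ and $s_*^{-2}=s_1^{-2}+s_2^{-2}$. The variable $X_1+\vartheta D\sim N(0,s_*^2)$ is independent of $(D,S_1,S_2)$ and of the randomization. Conditionally on the latter, the center is $X_1+g$ for some constant $g$, and the error probability is
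\begin{equation}\label{Oracle}
 P(|s_*Z+g-\vartheta D|>h)\ge2\ol\Phi(h/s_*).
\end{equation}
The left side is strictly increasing in $|g-\vartheta D|$.

\begin{proof}[Proof of Theorem~\ref{ThOrdered} (ii)]
For $\nu\le2$ the survival function of $\chi_\nu^2$ is log-convex. Since $s_*^2/s_1^2+s_*^2/s_2^2=1$,
\[
 P\big(\min(S_1^2,S_2^2)>s_*^2x\big)=\prod_{i=1,2}P(\chi_\nu^2>xs_*^2/s_i^2)\le P(\chi_\nu^2>x).
\]
Hence $E\,2\ol\Phi(h/s_*)\ge\alpha$. Consider the scales $(1,1)$ and $(1,2)$, for which $\vartheta=1/2$ and $\vartheta=1/5$. Whatever $g$ is, $|g-\vartheta D|\ge0.15|D|$ for one of them. The densities of $(D,S_1,S_2)$ are positive in both models. Integrating the excess in (\ref{Oracle}) against their minimum, we obtain $e(1,1)+e(1,2)\ge2\alpha+\delta$, where $\delta>0$ does not depend on the rule. This contradicts (\ref{Reduced}) for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThCritical} (ii)]
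Let $A$ be a large absolute constant and $s^2=A\nu2^\nu$. If $C$ is large, then $\tau\ge As$. We compare the model $P$ with scales $(1,s)$ and the model $P'$ with scales $(s,s/\tau)$.

In the first model $s_*^\nu\ge1-\nu/(2s^2)$. The event $\{|Z|>\tau\chi_\nu\}$ has probability $\alpha$ and is independent of $Z^2+\chi_\nu^2$. Its intersection with $\{\chi_\nu\ge1\}$ therefore has probability at most $\alpha P(\chi^2_{\nu+1}>\tau^2)\le2\alpha\nu/\tau^2$. By (\ref{Oracle}) and (\ref{Ratio}),
\begin{equation}\label{Low1}
 P(\text{error},\,S_1<1)\ge H(\tau/s_*)-\frac{2\alpha\nu}{\tau^2}\ge\alpha\Big(1-\frac{2^{-\nu}}A\Big).
\end{equation}

Next consider
\[
 G=\{S_1\ge1,\ \ 2\tau S_2+2<|D|\le4\sqrt\nu\,s\}.
\]
The event $G\cap\{|X_1|\le1\}$ contains the intersection of the independent events $\{S_1\ge1\}$, $\{|X_1|\le1\}$ and $\{2\tau S_2+3<|X_2|,\ s\le|X_2|\le3\sqrt\nu\,s\}$. The first two have probabilities bounded away from zero. By (\ref{SmallBall}), the third has probability at least
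\[
 e^{-1/2}\kappa_\nu(2\tau)^{-\nu}(1-3/s)^\nu\,E\big[|Z|^\nu;\,1\le|Z|\le3\sqrt\nu\,\big].
\]
The expectation equals $E|Z|^\nu\,P(1\le\chi_{\nu+1}\le3\sqrt\nu)\ge cE|Z|^\nu$. Moreover, $(1-3/s)^\nu\ge1/2$ and $\alpha\le\kappa_\nu\tau^{-\nu}E|Z|^\nu$. Thus
\begin{equation}\label{Low2}
 P(G,\,|X_1|\le1)\ge c_1\,2^{-\nu}\alpha,
\end{equation}
where $c_1>0$ does not depend on $A$.

Let $F$ be the event that the interval meets $[X_1-1,X_1+1]$. It depends only on $(D,S_1,S_2)$ and the randomization. On $G\cap F$ the interval is too short to meet $[X_2-1,X_2+1]$. Under $P'$ and on $G$, the conditional law of $X_2$ given $D$ is normal, with a mean of modulus at most $4\sqrt\nu\,s/\tau^2$ and a standard deviation of at most $s/\tau$. So $|X_2|\le1$ has conditional probability at least $1/2$. For large $M$, (\ref{Reduced}) now gives $P'(G\cap F)\le4\alpha$.

On $G$, the density ratios of $P$ to $P'$ for $D$, $S_1$ and $S_2$ are bounded, respectively, by
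\[
 e^{D^2/(2s^4)}\le2,\qquad s^\nu,\qquad\tau^{-\nu}e^{\tau^2S_2^2/(2s^2)}\le\tau^{-\nu}e^{2\nu}.
\]
Hence $P(G\cap F)\le8\alpha(e^2/A)^\nu\le16e^2\,2^{-\nu}\alpha/A$. An error occurs whenever $|X_1|\le1$ and $F$ fails. Together with (\ref{Low1}) and (\ref{Low2}) this shows that
\[
 e(1,s)\ge\alpha\Big[1+2^{-\nu}\Big(c_1-\frac{1+16e^2}A\Big)\Big].
\]
Choosing first $A$ and then $M$ large, we contradict (\ref{Reduced}).
\end{proof}

\subsection{Recentering one Student interval}

By (\ref{HBounds}), $\log(2/\alpha)\le\nu\tau^2+C$. Hence there is an absolute constant $\tau_0>0$ such that (N) holds whenever $\tau\le\tau_0$ and $\nu$ is large. Theorem~\ref{ThExact} provides a dominating interval in that case.

From now on we assume that $\tau\ge\tau_0$ and that $\nu$ is large, and constants may depend on $k$. Put $\beta=\tau^2/(1+\tau^2)$, which is bounded away from zero. Lemma~\ref{LemTail} gives
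\begin{equation}\label{Use}
 \tau^{-\nu}\le C^\nu\alpha,\qquad H(y\tau)\le\alpha y^{-\nu\beta},\qquad H(\tau/y)\le\alpha y^\nu\qquad(y\ge1).
\end{equation}

We first move the center of the $i$th Student interval slightly towards the other samples, in the spirit of \citet{BC}. We use a monotone estimating equation, as \citet{Huber} did for confidence limits, built from a sine function as in \citet{Andrews}. Let $0<\eta\le1/(16k)$. With $h=\tau S_i$ and $b_j=(h^2+S_j^2)^{1/2}$, define $\theta_i$ as the solution $\theta$ of
\begin{equation}\label{Center}
 \theta-X_i=\eta\sum_{j\ne i}\frac{h^2}{b_j}\sin\frac{X_j-\theta}{b_j}.
\end{equation}
The right side is bounded by $h/2$ and has Lipschitz constant at most $1/2$ in $\theta$. Hence $\theta_i$ is unique and $|\theta_i-X_i|\le h/2$.

\begin{lemma}\label{LemGain}
Let $\rho=\min_{j\ne i}s_j/s_i$. If $\eta=\eta(k)$ is small enough and $\nu$ is large, then
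\[
 P(|\theta_i|>\tau S_i)\le
 \begin{cases}\alpha e^{-c\nu},&\rho\le1,\\ \alpha\,[1-c\min(1,\nu/\rho^2)],&\rho\ge1.\end{cases}
\]
\end{lemma}

\begin{proof}
Take $s_i=1$. We have $\theta_i>h$ if and only if $X_i>h-Y$, where $Y$ is the right side of (\ref{Center}) at $\theta=h$. Put $\lambda=\varphi(h)/\ol\Phi(h)\in[h,h+1]$. By symmetry and the log-concavity of $\ol\Phi$,
\[
 P(|\theta_i|>h)=2E\,\ol\Phi(h-Y)\le\alpha E^*e^{\lambda Y},\qquad\text{where}\quad dP^*=\alpha^{-1}\,2\ol\Phi(h)\,dP .
\]

Under $P^*$ the other samples keep their law, and $h$ has its conditional law given $|T_i|>\tau$. Under this condition $Q_i$ is still distributed as $\chi^2_{\nu+1}$, and $h^2=\tau^2Q_i/(1+T_i^2)\le Q_i$. Moreover, by (\ref{Use}), $|T_i|\le2\tau$ except with probability $2^{-\nu\beta}$. Hence there are $c_2,c_3>0$, not depending on $\eta$, such that the event
\[
 K=\{c_2\nu\le h^2\le2\nu,\ \ \nu/2\le S_j^2/s_j^2\le2\nu\ \text{ for all } j\ne i\}
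\]
satisfies $P^*(K^c)\le e^{-c_3\nu}$. The bound $h^2\le Q_i$ also shows that each fixed moment of $h$ under $P^*$ grows at most polynomially in $\nu$. Further, $|\lambda Y|\le V:=2\eta k(1+h^2)$, and $E^*e^{4V}\le e^{C\eta\nu}$ for small $\eta$.

Put $u_j=\eta h^2/b_j^2$ and $S=(S_1,\dots,S_k)$. Then
\[
 E(Y\mid S)=-\sum_{j\ne i}u_jb_j\sin(h/b_j)\,e^{-s_j^2/(2b_j^2)}\le0 .
\]
On $K$ we have $b_j\ge s_j$, so that this mean is at most $-\frac h2\sum_ju_j$. Also $u_js_j^2\le4\eta$ and $\lambda\le2h$ on $K$. The $j$th summand of $Y$ has Lipschitz constant $u_j$ in $X_j$. A function $f$ with Lipschitz constant $l$ satisfies $Ee^{f(Z)}\le\exp(Ef(Z)+l^2/2)$. Hence, on $K$,
\begin{equation}\label{OnK}
 E(e^{\lambda Y}\mid S)\le\exp\Big(\sum_{j\ne i}\frac{\lambda^2u_j^2s_j^2-\lambda hu_j}2\Big)
 \le\exp\Big(-\frac{h^2}4\sum_{j\ne i}u_j\Big)\le\exp\Big(-\frac{c\eta\nu}{1+\rho^2}\Big).
\end{equation}
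For small $\eta$, the Cauchy--Schwarz inequality gives $E^*(e^{\lambda Y};K^c)\le e^{-c_3\nu/3}$. This proves the assertion for $\rho\le1$.

For $\rho\ge1$ the contribution of $K^c$ has to decrease with $\rho$. We use $e^y-1\le y+y^2e^{|y|}$, the inequality $E(Y\mid S)\le0$ and
\[
 E(Y^2\mid S)\le k\sum_{j\ne i}u_j^2(s_j^2+h^2)\le\frac{k\,h^4(1+h^2)}{\rho^2}\sum_{j\ne i}\Big(\frac{s_j}{S_j}\Big)^4 .
\]
H\"older's inequality with exponents $4,4,2$ yields
\[
 E^*(e^{\lambda Y}-1;K^c)\le\rho^{-2}\nu^C\,(E^*e^{4V})^{1/4}\,P^*(K^c)^{1/2}\le\rho^{-2}e^{-c_3\nu/3}.
\]
Now fix $\eta$. By (\ref{OnK}), $E^*(e^{\lambda Y}-1;K)\le-c\min(1,\nu/\rho^2)$, and this term dominates for large $\nu$.
\end{proof}

\subsection{Existence}

Let $I$ and $J$ be the indices of the smallest and the second smallest of $S_1,\dots,S_k$. Both intervals below have half-length $h=\tau S_I$. For the analysis we label the samples so that $1=s_1\le s_2\le\dots\le s_k$, and we put $p_i=P(I=i,\ \text{error})$. It suffices to show that, for some $c_4>0$,
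\begin{equation}\label{Budget}
 p_1\le\alpha\,[1-c_4\min(1,\nu/s_2^2)],\qquad p_i\le\frac{c_4\alpha}k\min(1,\nu/s_i^2)\quad(i\ge2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThOrdered} (i)]
If $I=1$, use the center $\theta_1$. Lemma~\ref{LemGain} gives the bound for $p_1$.

If $I=i\ge2$, use the point of $[X_1-h/4,X_1+h/4]$ which is closest to $0.8X_1+0.2X_i$. An error then implies $|X_1|>3h/4$. For $s_i\ge2$, (\ref{Use}) gives
\[
 p_i\le\alpha(3s_i/4)^{-\nu\beta}\le C\alpha e^{-c\nu}/s_i^2 .
\]
An error also implies that $|X_1|>5h/4$ or $|0.8X_1+0.2X_i|>h$. The variance of $0.8X_1+0.2X_i$ is at most $0.68s_i^2$. Hence $p_i\le2\alpha e^{-c\nu}$, which settles the case $s_i\le2$. Thus (\ref{Budget}) holds for large $\nu$, uniformly in $\tau\ge\tau_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThCritical} (i)]
Use the center $(X_I+X_J)/2$ if
\[
 S_J\le h/\nu^3\qquad\text{and}\qquad|X_I-X_J|\le2h(1-1/\nu),
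\]
and the center $\theta_I$ otherwise. This rule does not depend on the labels. The interval always contains $[X_I-h/\nu,X_I+h/\nu]$. When the midpoint is used, it also contains $[X_J-h/\nu,X_J+h/\nu]$.

An error with $I=i$ thus implies $|T_i|>\tau/\nu$, an event of probability at most $\alpha\nu^\nu$, and it implies $h<\nu\sqrt{Q_i}$. If the midpoint is used and $J=j$, then moreover $S_j<\sqrt{Q_i}/\nu^2$. By independence and (\ref{SmallBall}),
\begin{equation}\label{Mid}
 P(I=i,\ J=j,\ \text{midpoint used},\ \text{error})\le\alpha\Big(\frac{Cs_i}{\nu s_j}\Big)^\nu .
\end{equation}
Lemma~\ref{LemGain} and (\ref{Mid}) give the bound for $p_1$ in (\ref{Budget}). Let now $i\ge2$.

\emph{The case $s_i\le\nu^{10}$.} By Lemma~\ref{LemGain}, errors with center $\theta_i$ contribute at most $\alpha e^{-c\nu}$ to $p_i$. Midpoints with $s_j\ge s_i$ are covered by (\ref{Mid}). If $s_j<s_i$, then $(X_i+X_j)/2$ has variance at most $s_i^2/2$, so that its modulus exceeds $\tau S_i$ with probability at most $H(\sqrt2\,\tau)\le\alpha e^{-c\nu}$. Hence $p_i\le C\alpha e^{-c\nu}$. This implies (\ref{Budget}), because $\nu/s_i^2\ge\nu^{-19}$.

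\emph{The case $s_i>\nu^{10}$.} We distinguish three kinds of errors with $I=i$ and $J=j$.
\begin{itemize}
\item Let $h\ge\nu^3\sqrt{Q_j}$. Then $S_j\le h/\nu^3$ and $|X_j|\le h/\nu$. If the midpoint is used, the interval covers $0$. An error therefore requires $|X_i-X_j|>2h(1-1/\nu)$, and hence $|T_i|>(2-3/\nu)\tau$. This has probability at most $C\alpha2^{-\nu\beta}$.
\item Let $h<\nu^3\sqrt{Q_j}$ and $s_j\le s_i/\nu^5$. By (\ref{SmallBall}) and (\ref{Use}), this has probability at most $(C/(\nu^2\tau))^\nu\le\alpha(C/\nu^2)^\nu$.
\item Let $s_j>s_i/\nu^5$. Then $s_j>\nu^5$, so that $j\ne1$ and $S_j\le S_1$. The latter event has probability at most $(C/\nu^5)^\nu$ and is independent of $T_i$. These errors have probability at most $\alpha(C/\nu^4)^\nu$.
\end{itemize}
Thus $p_i\le C\alpha2^{-\nu\beta}$. We also have
\[
 p_i\le P(S_i\le S_1)\le(C/s_i)^\nu\le\alpha(C_1\tau/s_i)^\nu
\]
for some constant $C_1$. Using the first bound for $s_i\le2C_1\tau$ and the second one otherwise, we arrive at
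\[
 p_i\le C\alpha\,\tau^2\,2^{-\nu\beta}/s_i^2 .
\]
If $\tau^2\le\nu$, then $\tau^22^{-\nu\beta}\le\nu e^{-c\nu}$. If $\tau^2>\nu$, then $\nu\beta\ge\nu-1$, and the assumption on $t$ gives $\tau^22^{-\nu\beta}\le16c_k^2\nu$. In both cases (\ref{Budget}) holds for small $c_k$ and large $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThCritical} (iii)]
By Lemma~\ref{LemTail}, $-\log_2H(x)=\nu\log_2x+O(\nu)$, uniformly in $x\ge1$. We apply this to constant multiples of $x=\sqrt\nu\,2^{\nu/2}$ and put $\psi(\nu)=\nu+\frac12\log_2\nu$. This gives
\[
 \sqrt{-2\log_2H(x)}=\sqrt{\nu^2+\nu\log_2\nu+O(\nu)}=\psi(\nu)+O(1).
\]
Since $\alpha=H(\tau)$ and $H$ is decreasing, the condition of (i) holds if $\psi(\nu)\ge\sqrt{2L}+C_k$. Likewise, the condition of (ii) holds if $\psi(\nu)\le\sqrt{2L}-C$ with an absolute constant $C$. The assertion follows, after enlarging the constants, because $\psi'\ge1$ and $\psi(n_\alpha)=\sqrt{2L}+O(1)$.
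\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrews(1974)]{Andrews} Andrews, D.~F. (1974). A robust method for multiple linear regression. \emph{Technometrics} 16, 523--531.

\bibitem[Bartlett(1937)]{Bart} Bartlett, M.~S. (1937). Properties of sufficiency and statistical tests. \emph{Proc. Roy. Soc. London Ser. A} 160, 268--282.

\bibitem[Brown and Cohen(1974)]{BC} Brown, L.~D. and A.~Cohen (1974). Point and confidence estimation of a common mean and recovery of interblock information. \emph{Ann. Statist.} 2, 963--976.

\bibitem[Chang et~al.(2012)]{COS} Chang, Y.-T., Y.~Oono and N.~Shinozaki (2012). Improved estimators for the common mean and ordered means of two normal distributions with ordered variances. \emph{J. Statist. Plann. Inference} 142, 2619--2628.

\bibitem[Cochran(1937)]{Cochran} Cochran, W.~G. (1937). Problems arising in the analysis of a series of similar experiments. \emph{J. Roy. Statist. Soc. Suppl.} 4, 102--118.

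\bibitem[Elfessi and Pal(1992)]{EP} Elfessi, A. and N.~Pal (1992). A note on the common mean of two normal populations with order restricted variances. \emph{Comm. Statist. Theory Methods} 21, 3177--3184.

\bibitem[Fairweather(1972)]{Fair} Fairweather, W.~R. (1972). A method of obtaining an exact confidence interval for the common mean of several normal populations. \emph{Appl. Statist.} 21, 229--233.

\bibitem[Graybill and Deal(1959)]{GD} Graybill, F.~A. and R.~B. Deal (1959). Combining unbiased estimators. \emph{Biometrics} 15, 543--550.

\bibitem[Halperin(1961)]{Hal} Halperin, M. (1961). Almost linearly-optimum combination of unbiased estimates. \emph{J. Amer. Statist. Assoc.} 56, 36--43.

\bibitem[Hinkley(1979)]{Hin} Hinkley, D.~V. (1979). A note on the weighted means problem. \emph{Scand. J. Statist.} 6, 37--40.

\bibitem[Huber(1968)]{Huber} Huber, P.~J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10, 269--278.

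\bibitem[Jordan and Krishnamoorthy(1996)]{JK} Jordan, S.~M. and K.~Krishnamoorthy (1996). Exact confidence intervals for the common mean of several normal populations. \emph{Biometrics} 52, 77--86.

\bibitem[Meier(1953)]{Meier} Meier, P. (1953). Variance of a weighted mean. \emph{Biometrics} 9, 59--73.

\bibitem[Nair(1982)]{Nair} Nair, K.~A. (1982). An estimator of the common mean of two normal populations. \emph{J. Statist. Plann. Inference} 6, 119--122.

\bibitem[Norwood and Hinkelmann(1977)]{NH} Norwood, T.~E. and K.~Hinkelmann (1977). Estimating the common mean of several normal populations. \emph{Ann. Statist.} 5, 1047--1050.

\bibitem[Singh et~al.(2005)]{SXS} Singh, K., M.~Xie and W.~E. Strawderman (2005). Combining information from independent sources through confidence distributions. \emph{Ann. Statist.} 33, 159--183.

\bibitem[Steland and Chang(2017)]{SC} Steland, A. and Y.-T. Chang (2017). Jackknife variance estimation for general two-sample statistics and applications to common mean estimators under ordered variances. arXiv:1710.01898.

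\bibitem[Taraldsen(2026)]{Tar} Taraldsen, G. (2026). Validity of the Behrens--Fisher solution. arXiv:2611.06987.

\bibitem[Yu et~al.(1999)]{YSS} Yu, P.~L.~H., Y.~Sun and B.~K. Sinha (1999). On exact confidence intervals for the common mean of several normal populations. \emph{J. Statist. Plann. Inference} 81, 263--277.

\end{thebibliography}

\end{document}
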